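\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\Fb}{\bar F}
\newcommand{\fwd}{\mathcal{M}^{k}_{X\to Y}}
\newcommand{\rev}[1]{\mathcal{M}^{F,#1}_{Y\to X}}

\title{On the Identifiability of Mixed Ordinal and Multi-Parameter Exponential Family Causal DAGs under General Cumulative Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orientation of an edge between an ordinal node and a $k$-parameter exponential-family node is studied. Mishra and Mitra proved that, for $k=1$ and the logit link, three categories and three support points identify the orientation at every parameter value. The main result here is that $k+2$ categories and $k+2$ values of the ordinal predictor suffice for every $k$, with an unknown sufficient statistic and arbitrary parameter maps. Neither number can be lowered. The links for which this holds are also determined: among all links with a positive, twice continuously differentiable density, they are exactly the logit-beta links whose two shape parameters are at most one. These include the logit and the hyperbolic secant. The probit and complementary log-log links already fail at $k=1$. A larger finite number of predictor values restores identifiability for the probit at every $k$, and for the complementary log-log only at $k=1$. The guarantee carries over to $d$-node graphs, where a DAG with only mixed edges is identified without a given skeleton and without faithfulness.
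\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational records often place ordinal variables, such as severity grades, beside counts and continuous measurements. Conditional independence determines a causal directed acyclic graph (DAG) on such variables only up to Markov equivalence \citep{spirtes2000}. To orient the remaining edges one needs an asymmetry between the two kinds of conditional distribution.

\citet{mishra2026} found such an asymmetry. Their Theorem~1 concerns an ordinal variable $X$ with at least three categories and a variable $Y$ with at least three support points. It states that no joint law has both a one-parameter exponential family for $Y$ given $X$ and an ordered logit, with nonzero weight, for $X$ given $Y$. No exceptional set of parameters is excluded.

Two restrictions limit that theorem, and its authors list both as future work. First, the family has one parameter, which leaves out a Gaussian whose mean and variance both vary freely with the ordinal cause. Second, the link is the logit. Their Proposition~2 gives a sufficient curvature condition on other links, but they verify it only for the logit. We remove the first restriction and determine how far the second can be relaxed. Our contributions are the following.
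\begin{enumerate}
\item We prove identifiability at every parameter value against all $k$-parameter exponential families at once, given $k+2$ categories and $k+2$ values of the ordinal predictor. The link may be any member of a class $\BB$ with two shape parameters that contains the logit (Theorem~\ref{thm:main}). Both counts are optimal (Theorem~\ref{thm:counts}).
\item We prove that no link outside $\BB$ has this property (Theorem~\ref{thm:links}).
\item We decide, for every $k$, whether a larger number of predictor values suffices for the probit, Cauchy, log-log and complementary log-log links. We also show that the three-point theorem is false for the probit and the complementary log-log (Theorem~\ref{thm:standard}).
\item We extend these results to $d$-node DAGs with nonlinear mechanisms and an unknown skeleton (Theorem~\ref{thm:dag}).
\end{enumerate}

\subsection{Notation}

A DAG $\GG=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{1,\dots,d\}$ and parent sets $\PP_{\GG}(i)$, shortened to $\PP(i)$ when the graph is clear. Node $i$ carries a variable $X_i$ in a space $\mathcal X_i$ with a $\sigma$-finite measure $\nu_i$. This is counting measure when the space is finite. Identities between densities hold almost everywhere. A measurable map \emph{takes at least $n$ values} if no set of fewer than $n$ points contains its value almost everywhere. We write $\sigma(t)=1/(1+e^{-t})$ and $\Fb=1-F$. A \emph{contrast} is a nonzero vector $c\in\R^s$ with $\sum_x c_x=0$.

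\subsection{Related Works}

\citet{ni2022} orient edges between ordinal nodes for almost all parameter values. \citet{bodik2025} treat multi-parameter conditionals when both directions have exponential-family form. For an edge between an ordinal node and a one-parameter exponential-family node, \citet{mishra2026epi} prove identifiability for particular sufficient statistics, and only generically in the discrete case. The closest result is that of \citet{mishra2026}, whose main theorem is the case $k=1$, $F=\sigma$ of Theorem~\ref{thm:main}. Their second proof already adapts to nonlinear parameter maps, so the new content of Theorem~\ref{thm:main} lies in $k\ge2$ and in the other links.

Several of our tools are classical. Bayes' rule turns exponential-family conditionals into a posterior with low-rank log-odds. This is the structure of the stereotype model \citep{anderson1984} and of row--column association models \citep{goodman1985}, and for $k=1$ it is Lemma~1 of \citet{mishra2026}. The logit-beta links are due to \citet{prentice1976}. Counting the zeros of an integral transform by the sign changes of its integrand is standard in the theory of Chebyshev systems \citep{karlin1966}. We obtain such a transform by recovering a logarithm from its boundary argument, as in \citet{aronszajn1956}. To rule out complex zeros we use the Noshiro--Warschawski argument \citep[see][]{duren1983}. The passage from graphs to pairs follows the proof of Proposition~29 of \citet{peters2014}.

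Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:id} states the identifiability results and their converses, Section~\ref{sec:disc} applies them to familiar families, and Section~\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Causal DAGs}

A model on $\GG$ has joint density
\begin{equation}
p(\vx)=\prod_{i\in\mathcal V}p\bigl(x_i\mid\vx_{\PP(i)}\bigr).
\label{eq:markov}
\end{equation}
There are no latent confounders and there is no selection. The $i$th factor is the \emph{mechanism} of node $i$. The model is \emph{minimal} if, for every edge $j\to i$, the mechanism of $i$ is not almost everywhere equal to a function free of $x_j$. Deleting redundant edges makes any model minimal. Each node is of one of the two types below.

\subsection{Ordinal Nodes}

A \emph{link} is a distribution function $F$ whose density $f$ is positive and twice continuously differentiable on $\R$. For $s\ge2$ and cutpoints $-\infty=\gamma_0<\gamma_1<\dots<\gamma_s=+\infty$, put
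\begin{equation}
P_x(t)=F(\gamma_x+t)-F(\gamma_{x-1}+t),\qquad L_x(t)=\log P_x(t),\qquad x=1,\dots,s.
\label{eq:cells}
\end{equation}
An ordinal node $i$ has $s_i$ categories, a link $F_i$, its own cutpoints, and the mechanism $P_x(g_i(\vx_{\PP(i)}))$. The \emph{predictor} $g_i$ is an arbitrary real measurable function. A constant predictor gives every positive categorical law as the cutpoints vary. A linear predictor with $F=\sigma$ gives the ordered logit of \citet{mccullagh1980}.

\begin{defn}[The Class $\BB$]
For $\alpha,\beta>0$, the logit-beta link $F_{\alpha,\beta}$ is the distribution function of the logit of a $\operatorname{Beta}(\alpha,\beta)$ variable. Its density is
\[
f_{\alpha,\beta}(t)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,\frac{e^{\alpha t}}{(1+e^t)^{\alpha+\beta}}.
\]
The class $\BB$ consists of the links $F_{\alpha,\beta}(\lambda(t-t_0))$ with $0<\alpha\le1$, $0<\beta\le1$, $\lambda>0$ and $t_0\in\R$.
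\end{defn}

The logit is the case $\alpha=\beta=1$, and the hyperbolic secant link is the case $\alpha=\beta=\frac12$. The class also contains the skewed links $\sigma(t)^\alpha$ and $1-(1+e^t)^{-\beta}$ for $\alpha,\beta\le1$.

\subsection{Exponential-Family Nodes}

A \emph{$k$-parameter exponential family} on a space $(\YY,\nu)$ consists of the densities
\begin{equation}
H(y)\,e^{\eta^{\mathsf T}T(y)}/Z(\eta),
\label{eq:ef}
\end{equation}
where $H>0$ and $T:\YY\to\R^k$ are measurable and the normalizer $Z(\eta)$ is finite. We do not require regularity or affine independence of the components of $T$, so families with fewer parameters are included. The space $\YY$ may be multidimensional. An exponential-family node $j$ has a mechanism of the form \eqref{eq:ef} with $k=k_j$, where $\eta$ is an arbitrary measurable function of $\vx_{\PP(j)}$. Since $H$ is free, a root node can have any positive density.

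The following property of ordinal mechanisms is what separates the two types.

\begin{prop}
\label{prop:cheb}
Let $F\in\BB$, let the cutpoints be arbitrary, and let $c$ be a contrast with $m$ nonzero entries. Then \textbf{$\sum_x c_xL_x(t)$ attains each real value at no more than $m-1$ points $t\in\R$}.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cheb}.
\end{proof}

\section{Identifiability}
\label{sec:id}

We treat a single edge first, then the limits of the result, and then general graphs.

\subsection{Identifiability in the Bivariate Case}

Let $X\in\{1,\dots,s\}$, let $Y\in\YY$, and let $k\ge1$. The \emph{forward class} $\fwd$ consists of the joint densities
\begin{equation}
p(x,y)=p(x)\,H(y)\,e^{\eta_x^{\mathsf T}T(y)}/Z(\eta_x).
\label{eq:fwd}
\end{equation}
Here the positive marginal $p(x)$, the base density $H$, the statistic $T$ and the parameters $\eta_1,\dots,\eta_s\in\R^k$ are all free. A \emph{reverse law} with link $F$ is a density
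\begin{equation}
q(x,y)=q(y)\,P_x(g(y)),
\label{eq:rev}
\end{equation}
with any positive marginal $q(y)$, any cutpoints and any predictor $g$. The \emph{reverse class} $\rev{n}$ consists of the reverse laws whose predictor takes at least $n$ values. For a linear predictor with nonzero weight, this says that $Y$ has at least $n$ support points.

\begin{defn}[Identifiability Threshold]
Following \citet{mishra2026}, we call the edge \textbf{distributionally identifiable} when the forward and reverse classes are disjoint. The \textbf{threshold} $n^*(F,s,k)$ is the least integer $n$ such that $\fwd\cap\rev{n}=\emptyset$ on every space $(\YY,\nu)$. If there is no such $n$, the threshold is $\infty$.
\end{defn}

Membership in the forward class can be read from the posterior of $X$.

\begin{lem}
\label{lem:fwd}
Let $p(x,y)$ be a positive joint density.
\begin{enumerate}
\item[(i)] Suppose that the laws of $Y$ given $X=x$, for some $k+2$ categories $x$, lie in one $k$-parameter exponential family. Then $\sum_xc_x\log p(x\mid y)$ is constant in $y$ for some contrast $c$ supported on those categories.
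\item[(ii)] Suppose that the log-odds vector $\bigl(\log\frac{p(x\mid y)}{p(1\mid y)}\bigr)_{x=2}^s$ stays in an affine subspace of dimension at most $k$. Then $p\in\fwd$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:fwd}.
\end{proof}

Part (i) makes a contrast of log-probabilities constant, whereas Proposition~\ref{prop:cheb} allows it to take any one value at most $k+1$ times. This gives the main result.

\begin{thm}
\label{thm:main}
Let $F\in\BB$, $k\ge1$ and $s\ge k+2$. Then \textbf{$\fwd$ and $\rev{k+2}$ are disjoint, so the edge is distributionally identifiable}. More strongly, under any law in $\rev{k+2}$, no $k+2$ of the laws of $Y$ given $X=x$ lie in a common $k$-parameter exponential family.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Disjointness alone would still allow a law to be approximated from the wrong orientation as parameters diverge. The next statement excludes this, even when the competing sufficient statistic varies along the approximation.

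\begin{cor}
\label{cor:sep}
Under the hypotheses of Theorem~\ref{thm:main}, every law in $\rev{k+2}$ has positive total variation distance from the set $\fwd$. Every law in $\fwd$ whose posterior $y\mapsto p(\cdot\mid y)$ takes at least $k+2$ values has positive total variation distance from the set of all reverse laws with link $F$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Analysis of Non-Identifiability}

Theorem~\ref{thm:main} has three hypotheses: the number of categories, the number of predictor values, and the link. We begin with the two counts, which no choice of link can improve.

\begin{thm}
\label{thm:counts}
Let $F$ be any link. A reverse law lies in $\fwd$ whenever $s\le k+1$ or its predictor takes at most $k+1$ values. Hence \textbf{$n^*(F,s,k)\ge k+2$ always, and $n^*(F,s,k)=\infty$ for $s\le k+1$}. If the predictor is bounded, the matching family can be chosen with natural parameter space $\R^k$.
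\end{thm}
\begin{proof}
See Appendix~\ref{app:counts}.
\end{proof}

This optimality refers to the class \eqref{eq:fwd}, in which the statistic is unknown. A prescribed statistic may need fewer categories, as Theorem~3 of \citet{mishra2026} shows for $k=1$.

The hypothesis on the link is also exact. Three small instances with a linear predictor already force it.

\begin{thm}
\label{thm:links}
For a link $F$, \textbf{the following are equivalent}.
\begin{enumerate}
\item[(i)] $F\in\BB$.
\item[(ii)] $n^*(F,s,k)=k+2$ for all $k\ge1$ and $s\ge k+2$.
\item[(iii)] For each $k\in\{1,3,4\}$, no reverse law with $s=k+2$, a support $\YY\subset\R$ of $k+2$ points, and $g(y)=y$ lies in $\fwd$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:links}.
\end{proof}

No symmetry, log-concavity or tail condition is assumed of $F$. The proof starts from the observation that identifiability prevents a certain determinant from changing sign. Narrow categories then force a Riccati equation on $(\log f)'$, which leads to the logit-beta family. A very wide category bounds the two shape parameters.

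For a link outside $\BB$, it remains to ask whether more predictor values restore the guarantee. The answer differs among the standard links.

\begin{thm}
\label{thm:standard}
Let $k\ge1$ and $s\ge k+2$.
\begin{enumerate}
\item[(i)] For the probit link and the Cauchy link, \textbf{$n^*(F,s,k)$ is finite}.
\item[(ii)] For the complementary log-log link $1-\exp(-e^t)$ and the log-log link $\exp(-e^{-t})$, \textbf{$n^*(F,s,k)$ is finite if and only if $k=1$}.
\item[(iii)] For the probit, complementary log-log and log-log links, \textbf{$n^*(F,3,1)\ge4$}. The coincident models on three support points can be taken with a linear predictor and with $\eta_1,\eta_2,\eta_3$ strictly monotone.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:standard}.
\end{proof}

By part (iii), Theorem~1 of \citet{mishra2026} becomes false, within their own linear parametric model, if the logit is replaced by any of these three links. By part (i), the probit is nevertheless identifiable at every parameter value whenever the predictor takes infinitely many values.

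\subsection{Multivariate Identifiability}

We now compare models on a common node set. They share the node types, the spaces $(\mathcal X_i,\nu_i)$ and the numbers $k_j$. Their skeletons, links, sufficient statistics and parameter maps may all differ. An edge is \emph{mixed} if its endpoints have different types.

\begin{defn}[Rich Edge]
An edge $j\to i$ from an exponential-family node to an ordinal node is \textbf{rich} if $n^*(F_i,s_i,k_j)$ is finite and the map $x_j\mapsto g_i(\vx_{\PP(i)})$ takes at least that many values, for a set of values of the other parents that has positive measure.
\end{defn}

\begin{thm}
\label{thm:dag}
Suppose that minimal models on two different DAGs generate the same law. Then \textbf{some pair of nodes is adjacent in both graphs, with opposite orientations, and its edge is rich in neither model}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:dag}.
\end{proof}

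\begin{cor}
\label{cor:dag}
Let $k_j\le k$ for all $j$. Let every ordinal node have at least $k+2$ categories, and every exponential-family node at least $k+2$ support points. Consider the minimal models whose links lie in $\BB$ and whose predictors are injective in each exponential-family parent when the other parents are fixed. If two such models on different DAGs generate the same law, they orient some edge between nodes of the same type oppositely. In particular, \textbf{if the true DAG has only mixed edges, the joint law determines it among all DAGs on $\mathcal V$}.
\end{cor}
\begin{proof}
See Appendix~\ref{app:dag}.
\end{proof}

Linear predictors with nonzero weights satisfy the injectivity condition. Theorem~\ref{thm:dag} contains Theorems~4 and~5 of \citet{mishra2026}, which take the skeleton as given. In Corollary~\ref{cor:dag} the competing graph may have any skeleton, including one with edges between nodes of the same type. Faithfulness is not used.

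\section{Examples and Discussion}
\label{sec:disc}

Table~\ref{tab:thr} summarizes the thresholds. The results concern population laws, and we report no simulations.

\begin{table}[htbp]
\centering
\caption{The threshold $n^*(F,s,k)$ for $s\ge k+2$.}
\label{tab:thr}
\begin{tabular}{lll}
\toprule
Link & $k=1$ & $k\ge2$\\
\midrule
Logit, hyperbolic secant, all of $\BB$ & $3$ & $k+2$\\
Probit & finite; at least $4$ if $s=3$ & finite\\
Cauchy & finite & finite\\
Complementary log-log, log-log & finite; at least $4$ if $s=3$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The Gaussian, Gamma and Beta families with both parameters free have $k=2$. Under the logit or the probit with a linear predictor, four categories therefore orient an edge to any of them. One need not know which family is present.

The infinite entry of the table comes from an explicit example. Take the complementary log-log link, $\YY=(0,1)$, $\gamma_x=\log x$ for $1\le x<s$, and $g(y)=\log(-\log y)$. Then
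\begin{equation}
P_x(g(y))=y^{x-1}(1-y)\quad(x<s),\qquad P_s(g(y))=y^{s-1}.
\label{eq:beta}
\end{equation}
If $Y\sim\operatorname{Beta}(a,b)$, then $Y$ given $X=x$ is $\operatorname{Beta}(a+x-1,b+1)$ for $x<s$, and $\operatorname{Beta}(a+s-1,b)$ for $x=s$. This is the familiar Beta--geometric conjugacy. It places one law in both classes for every $s$, although the predictor is injective on an interval.

\section{Conclusions}
\label{sec:conc}

Orienting an ordinal node against an unknown $k$-parameter exponential family requires $k+2$ categories and $k+2$ predictor values. These counts suffice for all $k$ precisely when the link is logit-beta with both shape parameters at most one. Under these links, a DAG with only mixed edges is identified together with its skeleton. We have not determined the exact finite thresholds in Theorem~\ref{thm:standard}, nor the links that attain the optimal threshold for a single fixed $k$.

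\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:cheb}}
\label{app:cheb}

Location and scale can be absorbed into $t$ and the cutpoints, so let $F=F_{\alpha,\beta}$ with $\alpha,\beta\in(0,1]$. Put $\kappa=\alpha+\beta$ and $K=\Gamma(\kappa)/(\Gamma(\alpha)\Gamma(\beta))$. Let $\HH$ be the open upper half-plane. With principal powers, the function
\begin{equation}
G_x(w)=K\int_{e^{\gamma_{x-1}}}^{e^{\gamma_x}}(qw)^\alpha(1+qw)^{-\kappa}\,\frac{dq}{q}
\label{eq:G}
\end{equation}
is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $G_x(e^t)=P_x(t)$. Let $I_x=(e^{-\gamma_x},e^{-\gamma_{x-1}})$. Apart from their endpoints, the intervals $I_1,\dots,I_s$ partition $(0,\infty)$ from right to left.

\begin{lem}
\label{lem:arg}
The function $G_x$ has no zero in $\HH$, and the branch of $\arg G_x$ that vanishes on $(0,\infty)$ is bounded on $\HH$. For $r>0$ other than an endpoint of $I_x$, this branch has the limit $\pi\kappa M_x(r)-\pi\beta$ at $-r$. Here $M_x=1$ to the left of $I_x$ and $M_x=0$ to the right of $I_x$. On $I_x$, the function $M_x$ is continuous and nonincreasing, with values in $(0,1)$.
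\end{lem}

\begin{proof}
Write $G=G_x$, $a=e^{\gamma_{x-1}}$ and $b=e^{\gamma_x}$. Then $0\le a<b\le\infty$ and $(a,b)\ne(0,\infty)$. Let
\[
\Phi(\zeta)=K\int_0^1(q\zeta)^\alpha(1+q\zeta)^{-\kappa}\frac{dq}q
=1-K\int_1^\infty(q\zeta)^\alpha(1+q\zeta)^{-\kappa}\frac{dq}q .
\]
The two expressions agree for $\zeta>0$, and hence on the slit plane. As $\zeta\to-r$ within $\HH$, the first tends to $e^{i\pi\alpha}A(r)$ if $r<1$, and the second tends to $1-e^{-i\pi\beta}B(r)$ if $r>1$, where
\[
A(r)=K\int_0^r q^{\alpha-1}(1-q)^{-\kappa}dq,\qquad
B(r)=K\int_r^\infty q^{\alpha-1}(q-1)^{-\kappa}dq .
\]
The function $A$ is increasing with $A(0)=0$, and $B$ is decreasing with $B(\infty)=0$. We have $G(w)=\Phi(bw)-\Phi(aw)$, with $\Phi(0)=0$ and $\Phi(\infty)=1$. So the boundary values of $G$ are
\begin{equation}
G(-r)=
\begin{cases}
e^{i\pi\alpha}\bigl(A(br)-A(ar)\bigr), & r<1/b,\\
1-e^{i\pi\alpha}A(ar)-e^{-i\pi\beta}B(br), & r\in I_x,\\
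e^{-i\pi\beta}\bigl(B(ar)-B(br)\bigr), & r>1/a.
\end{cases}
\label{eq:bdry}
\end{equation}
We must show that the boundary argument $\theta(r)$ equals $\pi\alpha$ in the first range and $-\pi\beta$ in the third. On $I_x$ it must be nonincreasing and strictly between these values.

\medskip\noindent\emph{Case $\kappa<1$.}
For $\zeta\in\HH$ we have $0<\arg(1+\zeta)<\arg\zeta<\pi$. The integrand of \eqref{eq:G}, with $\zeta=qw$, therefore has argument
\[
\alpha\bigl(\arg\zeta-\arg(1+\zeta)\bigr)-\beta\arg(1+\zeta)\in(-\pi\beta,\pi\alpha).
\]
This sector has opening less than $\pi$, so $G(w)$ lies in it as well. Thus $G\ne0$, its argument is bounded, and \eqref{eq:bdry} gives the two outer values of $\theta$.

The singularity of $\Phi'(\zeta)=K\zeta^{\alpha-1}(1+\zeta)^{-\kappa}$ at $-1$ has order less than one, so $\Phi$ extends continuously to $-1$ from $\HH$. Hence $1=e^{i\pi\alpha}A(1)+e^{-i\pi\beta}B(1)$, and on $I_x$
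\[
G(-r)=e^{i\pi\alpha}\bigl(A(1)-A(ar)\bigr)+e^{-i\pi\beta}\bigl(B(1)-B(br)\bigr).
\]
Both coefficients are positive. The first is nonincreasing in $r$ and the second is nondecreasing. This gives the claim on $I_x$.

\medskip\noindent\emph{Case $1\le\kappa\le2$.}
Let $\xi_0=aw/(1+aw)$ and $\xi_1=bw/(1+bw)$, with $\xi_1=1$ if $b=\infty$. Put $\xi_\tau=(1-\tau)\xi_0+\tau\xi_1$. For $w>0$ we have $G(w)=K\int_{\xi_0}^{\xi_1}\xi^{\alpha-1}(1-\xi)^{\beta-1}d\xi$. Since $\xi_1-\xi_0=(1-a/b)\xi_1(1-\xi_0)$, this reads
\begin{equation}
G(w)=K(1-a/b)\,\xi_1(1-\xi_0)\,J(w),\qquad
J(w)=\int_0^1\xi_\tau^{\alpha-1}(1-\xi_\tau)^{\beta-1}d\tau .
\label{eq:segment}
\end{equation}
For $w\in\HH$ and $0<\tau<1$ we have $\xi_\tau\in\HH$, so \eqref{eq:segment} continues analytically to $\HH$.

The integrand of $J$ has argument in $[-\pi(1-\alpha),\pi(1-\beta)]$. This interval has midpoint $\omega=\pi(\alpha-\beta)/2\in(-\pi/2,\pi/2)$ and length $\pi(2-\kappa)\le\pi$. If the length is $\pi$, then $\alpha,\beta<1$ and the endpoints are not attained. In all cases $\operatorname{Re}(e^{-i\omega}J)>0$. Thus $G\neq0$ on $\HH$, and the required branch is the bounded function
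\[
\arg G=\arg\xi_1+\arg(1-\xi_0)+\arg J,\qquad |\arg J-\omega|<\pi/2 .
\]
In the three ranges of \eqref{eq:bdry}, the sum $\arg\xi_1+\arg(1-\xi_0)$ tends to $\pi$, $0$ and $-\pi$ respectively. In the outer ranges, \eqref{eq:bdry} fixes $\theta$ modulo $2\pi$. The bound on $\arg J$ then gives $\theta=\pi-\pi(1-\alpha)=\pi\alpha$ in the first range and $\theta=-\pi+\pi(1-\beta)=-\pi\beta$ in the third.

On $I_x$, write $\tilde A(r)=A(ar)$ and $\tilde B(r)=B(br)$. By \eqref{eq:bdry},
\[
\operatorname{Re}\bigl(e^{-i\omega}G(-r)\bigr)=\cos\omega-(\tilde A+\tilde B)\cos(\pi\kappa/2)>0 .
\]
Hence $G(-r)\ne0$ and $|\theta-\omega|<\pi/2\le\pi\kappa/2$, which gives $-\pi\beta<\theta<\pi\alpha$. Finally,
\[
|G(-r)|^2\,\theta'(r)=\operatorname{Im}\Bigl(\overline{G(-r)}\,\tfrac{d}{dr}G(-r)\Bigr)
=\tilde B'\sin\pi\beta-\tilde A'\sin\pi\alpha+(\tilde A'\tilde B-\tilde A\tilde B')\sin\pi\kappa .
\]
Each of the three terms is nonpositive, because $\tilde A,\tilde B\ge0$, $\tilde A'\ge0\ge\tilde B'$, $\alpha,\beta\le1$ and $1\le\kappa\le2$.
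\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheb}]
Let $\Psi=\sum_xc_x\log G_x$ and $S=\sum_xc_xM_x$. By Lemma~\ref{lem:arg}, $\Psi$ is holomorphic near $\HH\cup(0,\infty)$ and $\operatorname{Im}\Psi$ is bounded on $\HH$. The boundary value of $\operatorname{Im}\Psi$ is $0$ on the positive axis. At $-r$ it is $\pi\kappa S(r)$, with finitely many exceptions, because $\sum_xc_x=0$. A bounded harmonic function on $\HH$ is the Poisson integral of its boundary values, so for $w,v>0$
\[
\operatorname{Im}\Psi(w+iv)=\kappa\int_0^\infty\frac{v\,S(r)}{(r+w)^2+v^2}\,dr .
\]
Divide by $v$ and let $v\downarrow0$. The Cauchy--Riemann equations give $\Psi'(w)=\kappa\int_0^\infty S(r)(r+w)^{-2}dr$. Integrating in $w$,
\begin{equation}
\Psi(w')-\Psi(w)=\kappa\,(w'-w)\int_0^\infty\frac{S(r)\,dr}{(r+w)(r+w')},\qquad w,w'>0 .
\label{eq:rep}
\end{equation}

Next we count the sign changes of $S$. Let $C_x=c_1+\dots+c_x$, so that $C_0=C_s=0$. On $I_x$ we have $S=C_{x-1}+c_xM_x$. As $r$ decreases through $I_x$, the function $S$ therefore stays between $C_{x-1}$ and $C_x$ and moves monotonically towards $C_x$. So $S$ has no more sign changes than the sequence $C_0,\dots,C_s$. That sequence starts and ends at zero and changes value exactly $m$ times, so it has at most $m-2$ sign changes. Consequently there is a nonzero real polynomial $R$ of degree at most $m-2$ with $RS\ge0$ almost everywhere. If $x$ is the least index with $c_x\neq0$, then $S=c_xM_x\ne0$ on $I_x$. Hence $RS>0$ on a set of positive measure.

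Suppose that $\Psi(w_1)=\dots=\Psi(w_m)$ for distinct $w_j>0$. By partial fractions, $R(r)/\prod_{j=2}^m(r+w_j)$ is a linear combination of the functions $1/(r+w_j)$ with $2\le j\le m$. Applying \eqref{eq:rep} to the pairs $(w_1,w_j)$ gives
\[
\int_0^\infty\frac{R(r)S(r)}{\prod_{j=1}^m(r+w_j)}\,dr=0 .
\]
This is impossible, since the integrand is nonnegative and not almost everywhere zero. As $\Psi(e^t)=\sum_xc_xL_x(t)$, the proposition follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fwd}}
\label{app:fwd}

\begin{proof}
(i) The $k+2$ vectors $(1,\eta_x)\in\R^{k+1}$ are linearly dependent. So some contrast $c$ supported on the given categories satisfies $\sum_xc_x\eta_x=0$. For these categories,
\[
\log p(x\mid y)=\log\frac{p(x)}{Z(\eta_x)}+\eta_x^{\mathsf T}T(y)+\log\frac{H(y)}{p(y)} .
\]
The contrast removes the last two terms.

(ii) Parametrize the affine subspace, padding with zero coordinates if its dimension is less than $k$. This gives constants $b_x\in\R$ and $\eta_x\in\R^k$, with $b_1=0$ and $\eta_1=0$, such that
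\[
\log\frac{p(x\mid y)}{p(1\mid y)}=b_x+\eta_x^{\mathsf T}T(y),
\]
where $T(y)$ is an affine function of the log-odds vector. With $H(y)=p(1,y)$ we get $p(x,y)=e^{b_x}H(y)e^{\eta_x^{\mathsf T}T(y)}$. Integration gives $Z(\eta_x)=e^{-b_x}p(x)<\infty$, so \eqref{eq:fwd} holds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sep}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a reverse law for which $k+2$ of the laws of $Y$ given $X=x$ lie in one $k$-parameter family. By Lemma~\ref{lem:fwd}(i), there is a contrast $c$ with at most $k+2$ nonzero entries such that $\sum_xc_xL_x(g(y))$ is almost everywhere constant. By Proposition~\ref{prop:cheb}, $g$ then lies almost everywhere in a set of at most $k+1$ points. So the law is not in $\rev{k+2}$. This proves the stronger assertion, and disjointness follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
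Suppose that positive joint densities $p_n$ converge in $L^1$ to a positive density $p$. The triangle inequality gives
\[
\int\sum_x|p_n(x\mid y)-p(x\mid y)|\,p(y)\,d\nu\le2\|p_n-p\|_1 .
\]
After passing to a subsequence, the posteriors therefore converge almost everywhere.

First let $p_n\in\fwd$ and $p\in\rev{k+2}$. Lemma~\ref{lem:fwd}(i) supplies unit contrasts $c^{(n)}$, supported on $\{1,\dots,k+2\}$, such that $\sum_xc^{(n)}_x\log p_n(x\mid y)$ is constant. A subsequence converges to a contrast $c$. Then $\sum_xc_x\log p(x\mid y)$ is an almost everywhere limit of constants, and so is constant. This contradicts Proposition~\ref{prop:cheb}.

Now let $p\in\fwd$ have a posterior taking at least $k+2$ values, and let the $p_n$ be reverse laws with link $F$. Shift their predictors so that $\gamma_1^{(n)}=0$. For $1\le x<s$,
\[
\gamma_x^{(n)}+g_n(y)=F^{-1}\Bigl(\sum_{x'\le x}p_n(x'\mid y)\Bigr).
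\]
The right side has a finite limit almost everywhere, and this limit is strictly increasing in $x$. So the predictors converge to some $g$, and the cutpoints converge to strictly ordered cutpoints. Thus $p$ is a reverse law. Its posterior is a function of $g$, so $g$ takes at least $k+2$ values. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counts}}
\label{app:counts}

\begin{proof}
The log-odds vector of a reverse law lies in $\R^{s-1}$ and is a continuous function of $g(y)$. If $s\le k+1$, the whole space has dimension at most $k$. If $g$ takes at most $k+1$ values, so does the log-odds vector, and its affine span has dimension at most $k$. In either case Lemma~\ref{lem:fwd}(ii) applies. If $g$ is bounded, so is the statistic $T$ constructed there. Since $H$ is integrable, $Z$ is then finite on $\R^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:links}}
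\label{app:links}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:counts} show that (i) implies (ii), and (iii) is a special case of (ii). We assume (iii) and prove (i).

For functions $v_1,\dots,v_m$ and points $t_1<\dots<t_m$, write $[v_1,\dots,v_m]=\det(v_j(t_i))_{i,j}$. If $v$ is continuous and strictly increasing, then $[1,v,z]\le0$ at all triples exactly when $z$ is a concave function of $v$. Define
\[
\Delta_s=[1,\,L_2-L_1,\,\dots,\,L_s-L_{s-1}].
\]
If $\Delta_s=0$ for some cutpoints and points, then the log-odds vectors at $t_1,\dots,t_s$ lie in an affine hyperplane of $\R^{s-1}$. By Lemma~\ref{lem:fwd}(ii), the reverse laws with these cutpoints, $\YY=\{t_1,\dots,t_s\}$ and $g(y)=y$ then lie in the forward class with $k=s-2$. So (iii) implies that $\Delta_3$, $\Delta_5$ and $\Delta_6$ never vanish. The set of ordered cutpoints and ordered points is connected, so \emph{each of these determinants has constant sign}.

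The reflected link $1-F(-t)$ inherits each of these three properties, because reflection only reverses the categories and the sign of $t$. We use the notation
\[
\varphi=\log f,\qquad\psi=\varphi',\qquad u=\log(F/\Fb),\qquad\Lambda=-\log\Fb .
\]

\medskip\noindent\textbf{Step 1: the tails.}
This step uses only that $\Delta_3$ never vanishes. Take the cutpoints $(0,h)$. Column operations give
\begin{equation}
\Delta_3=[1,\,L_1-L_3,\,L_2-L_3]=[1,\,L_1-L_2,\,L_2-L_3].
\label{eq:D3}
\end{equation}
As $h\downarrow0$, we have $L_2-\log h\to\varphi$. So the first form tends to $[1,u,\chi]$, where $\chi=\varphi-\frac12\log(F\Fb)$. The function $e^\chi=(2\arcsin\sqrt F)'$ is integrable, so $\chi$ has lower limit $-\infty$ at both ends of the line. It therefore cannot be convex in $u$. Hence $\Delta_3<0$, and $\chi$ is concave in $u$.

The function $\log(F\Fb)=u-2\log(1+e^u)$ is concave in $u$, so $\varphi$ is concave in $u$ as well. Since $f$ is integrable, it follows that
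\begin{equation}
\psi\ge0\ \text{ near }-\infty,\qquad\psi\le0\ \text{ near }+\infty .
\label{eq:unimodal}
\end{equation}

Now fix $\ell,M>0$, use the points $(-M,0,\ell)$, and let $h\to\infty$. At each point, $L_1-L_2\to u$ and $L_2-L_3=\Lambda(t+h)+O(1)$. The second form of \eqref{eq:D3} is negative, and $\Lambda(h-M)\ge0$, so
\[
\bigl(u(0)-u(-M)+o(1)\bigr)\bigl(\Lambda(h+\ell)-\Lambda(h)+O(1)\bigr)
\le\bigl(u(\ell)-u(0)+o(1)\bigr)\bigl(\Lambda(h)+O(1)\bigr).
\]
Divide by $\Lambda(h)$, let $h\to\infty$, and then let $M\to\infty$. This gives
\begin{equation}
\Lambda(h+\ell)/\Lambda(h)\to1\quad(h\to\infty)\qquad\text{for every }\ell>0 .
\label{eq:slow}
\end{equation}
We claim that for every $\ell>0$ there are points $\tau_n\to\infty$ with
\begin{equation}
\max_{[\tau_n,\tau_n+\ell]}\varphi-\min_{[\tau_n,\tau_n+\ell]}\varphi=o\bigl(\Lambda(\tau_n)\bigr).
\label{eq:osc}
\end{equation}
Otherwise, by \eqref{eq:unimodal}, there is $\varepsilon>0$ such that $f(t+\ell)\le f(t)\Fb(t)^\varepsilon$ for all large $t$. Integrating to $+\infty$ gives $\Fb(t+\ell)\le\Fb(t)^{1+\varepsilon}$, which contradicts \eqref{eq:slow}. By reflection, the analogue of \eqref{eq:osc} holds in the left tail.

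\medskip\noindent\textbf{Step 2: removing the two unbounded categories.}
For $s\in\{5,6\}$, define the determinant of order $s-2$
\[
E_s=[1,\,L_3-L_2,\,\dots,\,L_{s-1}-L_{s-2}].
\]
We show that $E_s$ does not take both signs as the cutpoints and points vary.

Fix the cutpoints and $s-2$ points. Append a point $t_-\to-\infty$ and a point $t_+\to+\infty$. Up to a sign depending only on $s$, the determinant $\Delta_s$ has the columns of $E_s$ followed by $L_1-L_2$ and $L_s-L_2$. Put
\[
U_+=(L_1-L_s)(t_+),\quad V_+=(L_s-L_2)(t_+),\quad
U_-=(L_s-L_1)(t_-),\quad V_-=(L_1-L_2)(t_-).
\]
The last two entries are $(V_-,\,U_-+V_-)$ in row $t_-$ and $(U_++V_+,\,V_+)$ in row $t_+$.

Take $t_+=\tau_n-\gamma_1$, with $\tau_n$ from \eqref{eq:osc} for $\ell=\gamma_{s-1}-\gamma_1+1$. For $1<x<s$, the probability $P_x(t_+)$ is the integral of $f$ over a subinterval of $[\tau_n,\tau_n+\ell]$ of fixed length. The probability $P_s(t_+)$ is at least the integral over the last unit subinterval. Also $U_+\ge\Lambda(\tau_n)-o(1)\to\infty$. By \eqref{eq:osc}, the first $s-2$ entries of row $t_+$ are therefore $o(U_+)$, and $V_+\ge-o(U_+)$. Choose $t_-$ in the same way in the left tail, so that the corresponding statements hold for $U_-$ and $V_-$.

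Expand the determinant along the rows $t_-$ and $t_+$. The minor on the last two columns is $-N$, where
\[
N=U_-U_++U_-V_++U_+V_-=(1+o(1))\bigl(U_-U_++U_-|V_+|+U_+|V_-|\bigr).
\]
Every other $2\times2$ minor of these rows is
\[
o(U_-)(U_++|V_+|)+o(U_+)(U_-+|V_-|)=o(N),
\]
and the complementary minors do not depend on $t_\pm$. Hence $\Delta_s/N\to\epsilon_sE_s$, where $\epsilon_s=\pm1$ depends only on $s$. Since $N>0$ eventually and $\Delta_s$ has constant sign, the claim follows.

\medskip\noindent\textbf{Step 3: a Riccati equation.}
Fix $s-2$ consecutive intervals with midpoints $\mu_1<\dots<\mu_{s-2}$ and widths $\delta_j$. Take their endpoints, multiplied by $h$, as the cutpoints. Taylor expansion of $f$ gives, for fixed $t$ and $h\downarrow0$,
\[
P_{j+1}=h\delta_j\Bigl(f+h\mu_jf'+h^2\bigl(\tfrac12\mu_j^2+\tfrac1{24}\delta_j^2\bigr)f''+o(h^2)\Bigr).
\]
Taking logarithms,
\begin{equation}
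L_{j+1}=\log(h\delta_j)+\varphi+h\mu_j\psi+h^2\Bigl(\tfrac12\mu_j^2\,\psi'+\tfrac1{24}\delta_j^2\,(\psi'+\psi^2)\Bigr)+o(h^2).
\label{eq:taylor}
\end{equation}
Substitute this into $E_6$. The term $\varphi$ cancels in the differences, and the first column removes the constants. At most one column can contribute its term of order $h$, since all those terms are multiples of $\psi$. Multilinearity therefore gives
\[
E_6=\frac{h^5}{48}\,\det\bigl(1,\mu_j,\mu_j^2,\delta_j^2\bigr)_{j=1}^4\;[1,\psi,\psi',\psi^2]+o(h^5).
\]
The numerical determinant is positive for the widths $(1,1,1,2)$ and negative for $(2,1,1,1)$. To see this, subtract its first column from its last and expand along the last. By Step~2, $[1,\psi,\psi',\psi^2]$ must vanish at all quadruples of points. So these four functions are linearly dependent on $\R$.

The function $\psi$ is continuous, and it is nonconstant because $f$ is integrable. Thus $1,\psi,\psi^2$ are linearly independent, and
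\begin{equation}
\psi'=Q(\psi)\quad\text{on }\R
\label{eq:riccati}
\end{equation}
for a real polynomial $Q$ of degree at most two.

\medskip\noindent\textbf{Step 4: the link is logit-beta.}
Suppose that $\deg Q\le1$. Then $\psi'$ lies in the span of $1$ and $\psi$, and \eqref{eq:taylor} gives
\[
E_5=\frac{h^3}{24}\,\det\bigl(1,\mu_j,\delta_j^2\bigr)_{j=1}^3\;[1,\psi,\psi^2]+o(h^3).
\]
The bracket is nonzero at any three points where $\psi$ has distinct values. The numerical determinant is positive for the widths $(1,1,2)$ and negative for $(1,2,1)$. This contradicts Step~2, so $\deg Q=2$.

A nonconstant solution of \eqref{eq:riccati} never meets a zero of $Q$, so $\psi$ is strictly monotone. It is bounded, because $\int d\psi/Q(\psi)$ converges at infinity and the solution exists on all of $\R$. Its limits $\psi(-\infty)$ and $\psi(+\infty)$ are therefore the two roots of $Q$. By \eqref{eq:unimodal} and strict monotonicity, $\psi(-\infty)>0>\psi(+\infty)$.

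The increasing function $\rho=(\psi(-\infty)-\psi)/(\psi(-\infty)-\psi(+\infty))$ then satisfies $\rho'=\lambda\rho(1-\rho)$ for some $\lambda>0$. So $\rho(t)=\sigma(\lambda(t-t_0))$. Integrating $\psi$ gives $F(t)=F_{\alpha,\beta}(\lambda(t-t_0))$, with $\alpha=\psi(-\infty)/\lambda>0$ and $\beta=-\psi(+\infty)/\lambda>0$.

\medskip\noindent\textbf{Step 5: the shape parameters.}
Normalize $\lambda=1$ and $t_0=0$, and put $\kappa=\alpha+\beta$. Then $\psi=\alpha-\kappa\sigma$ and $\psi'=\kappa\sigma^2-\kappa\sigma$. For three unit widths, \eqref{eq:taylor} gives
\[
E_5=h^3[1,\psi,\psi']+o(h^3)=-h^3\kappa^2[1,\sigma,\sigma^2]+o(h^3),
\]
which is negative for small $h$. By Step~2, $E_5=[1,\,L_2-L_4,\,L_3-L_4]\le0$ for all cutpoints and points.

Take the cutpoints $(-\varepsilon,0,h,h+\varepsilon)$. Let $\varepsilon\downarrow0$ and then $h\to\infty$. Up to additive constants, $L_2$, $L_3$ and $L_4$ tend to $\varphi$, $\log\Fb$ and $-\beta t$. Therefore
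\[
[1,\ \varphi+\beta t,\ \log\Fb+\beta t]\le0 .
\]
Since $(\varphi+\beta t)'=\kappa/(1+e^t)>0$, the third function is concave in the second. Its slope with respect to the second is $(\beta-f/\Fb)(1+e^t)/\kappa$, which is thus nonincreasing in $t$. This slope tends to $\beta/\kappa$ at $-\infty$, so it never exceeds $\beta/\kappa$. Rearranging,
\[
\beta\,\sigma(t)\le f(t)/\Fb(t)\qquad\text{for all }t .
\]
As $t\to-\infty$, the left side is of order $e^t$ and the right side is of order $e^{\alpha t}$. Hence $\alpha\le1$. Reflection exchanges $\alpha$ and $\beta$, so $\beta\le1$ as well, and $F\in\BB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}
\label{app:standard}

\begin{proof}
The log-log link is the reflection of the complementary log-log link, so it needs no separate treatment. Example \eqref{eq:beta} shows that the threshold in (ii) is infinite for $k\ge2$. For the finiteness claims, we first show that the relevant functions $\sum_xc_xL_x$ are nonconstant.

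\medskip\noindent\emph{Probit.}
Let $c$ be any contrast. For some $\varepsilon>0$, as $z\to+\infty$,
\[
\sum_xc_xL_x(-z)=\sum_{x<s}c_x\log F(\gamma_x-z)+O(e^{-\varepsilon z}).
\]
The asymptotic series for the Mills ratio gives constants $b_i$ such that, for every $N$,
\[
\log F(-v)=-\tfrac12v^2-\log v+\sum_{i=0}^Nb_iv^{-2i}+O(v^{-2N-2})\qquad(v\to\infty).
\]
Let $m_j=\sum_{x<s}c_x\gamma_x^j$. The vector $(c_1,\dots,c_{s-1})$ is nonzero and the cutpoints are distinct, so there is a least $j\ge0$ with $m_j\ne0$. If $j=0$, the sum is asymptotic to $-m_0z^2/2$. If $j\ge1$, then
\[
-\sum_{x<s}c_x\log(z-\gamma_x)=\frac{m_j}{jz^j}+O(z^{-j-1}),\qquad
\sum_{x<s}c_x(z-\gamma_x)^{-2i}=O(z^{-j-2i})\quad(i\ge1).
\]
Taking $N=j$, the sum equals a polynomial in $z$ plus $m_j/(jz^j)+O(z^{-j-1})$. In neither case is it constant.

\medskip\noindent\emph{Cauchy.}
Here $f(t)=1/(\pi(1+t^2))$. Suppose that $\sum_xc_xL_x$ is constant for a contrast $c$. As $t\to+\infty$, we have $L_1\to0$, $L_s=-\log t+O(1)$, and $L_x=-2\log t+O(1)$ for $1<x<s$. This forces $2c_1+c_s=0$. The other tail forces $c_1+2c_s=0$, so $c_1=c_s=0$.

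On the strip $|\operatorname{Im}t|<1$ we have $\operatorname{Re}f>0$. So $L_2,\dots,L_{s-1}$ extend holomorphically to the strip, and the sum is constant there. Let $x$ be the least index with $c_x\ne0$, and let $t=-\gamma_{x-1}+iv$ with $v\uparrow1$. Then $|P_x(t)|\to\infty$, because $|\arctan(iv)|\to\infty$. For $x<x'<s$, the value $P_{x'}(t)$ has a finite limit with positive real part, because $\operatorname{Re}f(\xi+i)>0$ for $\xi>0$. The real part of the sum therefore diverges, which is a contradiction.

\medskip\noindent\emph{Complementary log-log.}
Suppose that $\sum_xc_xL_x$ is constant for a contrast supported on $\{1,2,s\}$. As $t\to-\infty$, both $L_1$ and $L_2$ equal $t+O(1)$, while $L_s\to0$. So $c_1+c_2=0$, and then $c_s=0$. But $L_2-L_1\to-\infty$ as $t\to+\infty$, so $c=0$, which is a contradiction.

\medskip\noindent\emph{A uniform bound.}
We use two published results. A function on $\R$ is Pfaffian if it is a polynomial in $t,v_1,\dots,v_r$, where the $v_i:\R\to\R$ are smooth and each $v_i'$ is a polynomial in $t,v_1,\dots,v_i$. The real field expanded by such functions is o-minimal, meaning that every definable subset of $\R$ is a finite union of points and intervals \citep{wilkie1999}. In an o-minimal structure, the finite members of a definable family have bounded cardinality \citep[Chapter~3]{vandendries1998}.

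The exponential function and the three links above are Pfaffian. For fixed $s$, the sets $\{t:\sum_xc_xL_x(t)=b\}$ thus form a definable family indexed by $(\gamma,c,b)$. For the contrasts considered above, the function is real analytic and nonconstant. Its level sets contain no interval, so they are finite, and their sizes are at most some $N(F,s)$. By Lemma~\ref{lem:fwd}(i), applied to the categories $\{1,2,s\}$ in the complementary log-log case, the predictor of a law in both classes takes at most $N(F,s)$ values. Hence $n^*\le N(F,s)+1$. This completes (i) and (ii).

\medskip\noindent\emph{Part (iii).}
Suppose that $\Delta_3$ never vanishes, so that Step~1 of Appendix~\ref{app:links} applies. For the complementary log-log link, $\Lambda(t)=e^t$ contradicts \eqref{eq:slow}. For the probit, $\Lambda(t+h)=h^2/2+ht+O(\log h)$ as $h\to\infty$. The second form of \eqref{eq:D3} then gives $\Delta_3/h\to[1,u,t]$. Since $\Delta_3<0$, $t$ is a concave function of $u$. By symmetry it is also odd, and hence linear. This is false, because $u(t)\sim t^2/2$ as $t\to\infty$.

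So for both links $\Delta_3$ vanishes at some cutpoints and points. Lemma~\ref{lem:fwd}(ii) then gives a law in both classes on three points, with $k=1$ and $g(y)=y$. For both links, $\psi$ is strictly decreasing. The derivative $L_x'(t)$ is the $f$-weighted mean of $\psi$ over $(\gamma_{x-1}+t,\gamma_x+t)$, so $L_2-L_1$ and $L_3-L_2$ are strictly decreasing. On the support, these functions equal $(\eta_2-\eta_1)T$ and $(\eta_3-\eta_2)T$ up to constants. The two increments of $\eta$ are therefore nonzero and of the same sign.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:dag} and Corollary~\ref{cor:dag}}
\label{app:dag}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Let $\GG\ne\GG'$ be the graphs and $p$ the common density, which is positive. Suppose that some node is a sink of both graphs. Its two mechanisms both equal its conditional density given all other nodes. By minimality, it has the same parents in both graphs. Integrating it out leaves two minimal models on smaller graphs that still differ, with the other mechanisms unchanged. We may therefore assume that there is no common sink.

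Let $a$ be a sink of $\GG$, so that $a$ has a child in $\GG'$. Fix a topological order of $\GG'$, and let $b$ be the last child of $a$ in that order. Let $\mathcal D$ be the set of nodes after $b$, and let $\mathcal C$ be the set of nodes before $b$ other than $a$. The factorization \eqref{eq:markov} for $\GG'$ shows that $p(x_b\mid x_a,\vx_{\mathcal C})$ is the $\GG'$-mechanism of $b$. It also writes $p$ as $p(x_a,x_b,\vx_{\mathcal C})$ times the $\GG'$-mechanisms of the nodes in $\mathcal D$, none of which involves $x_a$. Hence
\[
p(x_a\mid x_b,\vx_{\mathcal C})=p(x_a\mid x_b,\vx_{\mathcal C},\vx_{\mathcal D}).
\]
The right side is the $\GG$-mechanism of $a$, because $a$ is a sink of $\GG$. Minimality gives $\PP_{\GG}(a)\subseteq\mathcal C\cup\{b\}$.

If $b\notin\PP_{\GG}(a)$, then $X_a$ and $X_b$ are independent given $\vx_{\mathcal C}$. The $\GG'$-mechanism of $b$ would then be free of $x_a$, contrary to minimality. So $b\to a$ in $\GG$, while $a\to b$ in $\GG'$.

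Suppose that this edge is rich in one of the models. Write it there as $j\to i$, with $i$ ordinal and $j$ an exponential-family node. We have shown that, for almost every $\vx_{\mathcal C}$, both conditionals of the pair $(X_i,X_j)$ given $\vx_{\mathcal C}$ are mechanisms. The conditional of $X_j$ given $X_i$ comes from the model with $i\to j$. So the law of the pair lies in the forward class with $k=k_j$. The conditional of $X_i$ given $X_j$ comes from the model with $j\to i$. By richness, for a set of $\vx_{\mathcal C}$ of positive measure, the law of the pair lies in the reverse class with link $F_i$ and $n=n^*(F_i,s_i,k_j)$. These two classes are disjoint by the definition of $n^*$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
By Theorem~\ref{thm:main}, every relevant threshold is at most $k+2$. By injectivity of the predictors, every edge from an exponential-family node to an ordinal node is therefore rich. A mixed pair with opposite orientations has such an edge in one of the two models. So the pair supplied by Theorem~\ref{thm:dag} is not mixed. That pair is adjacent in both graphs, which is impossible if either graph has only mixed edges.
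\end{proof}

\end{document}
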